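# Legendre packets and the price of a universal basis for numerical differentiation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery in $L_2(-1,1)$ of a first derivative from data with deterministic or white noise of intensity $\delta$. We ask whether truncated expansions in one orthonormal basis can be order optimal on all classes defined by log-convex bounds on the derivatives, among them the Sobolev, Gevrey and analytic classes. The truncation level may depend on the class and on $\delta$, but not on the data. The answer is negative: on the Gevrey class of almost every order $s\in[1,2]$, every basis loses a factor of order at least $\log\log(1/\delta)$ along a sequence $\delta\to0$. We construct an explicit basis, a local cosine transform of the Legendre system, which under white noise never loses more than this, uniformly over all the classes. Under deterministic noise, a uniform loss of order $\varphi(\lceil\log(1/\delta)\rceil)$ with nondecreasing $\varphi\ge1$ is attainable if and only if $\sum_r 1/(r\varphi(r))<\infty$. The same condition determines which Jackson constants are compatible with a Bernstein inequality of order $n$ on an interval. We also find the best possible accuracy on each class up to absolute constants.

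**Keywords.** Numerical differentiation, Legendre polynomials, white noise, Gevrey classes, local cosine bases, Jackson and Bernstein inequalities, quasi-analyticity.

**2020 Mathematics Subject Classification.** 65D25, 41A17, 42C10, 26E10, 62G05.

## 1 Introduction and brief overview

The task of numerical differentiation is to recover the derivative $y'$ of a function on $[-1,1]$ from an observation
$$y_\delta=y+\delta\xi .$$
Errors are measured in the norm $\|\cdot\|$ of $L_2=L_2(-1,1)$. Throughout,
$$0<\delta\le 1/16,\qquad L=\log(1/\delta).$$

We treat two noise models and label them by a parameter $\kappa$. For $\kappa=0$ the noise is deterministic and $\|\xi\|\le1$. For $\kappa=1/2$ it is white, that is, $\mathbb E\langle\xi,g\rangle=0$ and $\mathbb E\langle\xi,g\rangle^2=\|g\|^2$ for all $g\in L_2$. The errors of a method $R$ on a class $F$ are
$$\operatorname{err}_0(R)=\sup_{y\in F}\sup_{\|\xi\|\le1}\|y'-R(y_\delta)\|,\qquad
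\operatorname{err}_{1/2}(R)=\sup_{y\in F}\big(\mathbb E\|y'-R(y_\delta)\|^2\big)^{1/2}.$$
For linear $R$ and any white noise,
$$\operatorname{err}_{1/2}(R)^2=\sup_{y\in F}\|y'-Ry\|^2+\delta^2\|R\|_{HS}^2,$$
where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. When nonlinear methods are admitted, we take the white noise to be Gaussian.

A common approach is to fix a *design*, by which we mean an orthonormal basis $\{e_k\}_{k\ge1}$ of $L_2$ consisting of $H^1$ functions, and to use
$$D_ny_\delta=\sum_{k=1}^n\langle y_\delta,e_k\rangle e_k'. \tag{1.1}$$
The truncation level $n$ can be tuned to the smoothness of $y$, whereas the design is chosen once. Lu, Naumova and Pereverzev [9] discussed which design should be recommended.

The familiar candidates have different strengths. The trigonometric singular system of the integration operator gives the optimal Sobolev rates $\delta^{(r-1)/(r+\kappa)}$ only under boundary conditions on $y$. This difficulty is related to Neubauer's theorem [13] that the usual Sobolev spaces on a bounded domain are not a Hilbert scale in the sense of Krein and Petunin. Wavelets on the interval [2] need no boundary conditions, but their order is fixed when they are constructed. Fourier multipliers and Fourier extension, studied recently in [17, 19], are not of the form (1.1).

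The Legendre design uses smoothness of any order. In [9] it is shown to give the error $O(\delta L^2)$ for analytic functions, under white noise as well as under deterministic noise. A filtered version is studied in [12]. On Sobolev classes, however, the bound obtained for this design in [18] is $\delta^{(r-2)/r}$, which is not the optimal order.

To compare designs we use a family of classes that does not refer to any basis. Call $M=(M_r)_{r\ge1}$ *admissible* if
$$M_r=\mu_1\cdots\mu_r,\qquad 1\le\mu_1\le\mu_2\le\dots\le\infty,\quad \mu_1<\infty,$$
and put
$$F_M=\{y:\ \|y^{(r)}\|\le M_r\ \text{ for all } r\ge1 \text{ with } M_r<\infty\}.$$
Sobolev classes correspond to $M_r=1$ for $r\le r_0$ and $M_r=\infty$ for $r>r_0$. The Gevrey class $G^s$, $s\ge1$, corresponds to $M_r=(r!)^s$, and $G^1$ consists of analytic functions. Quasi-analytic classes and classes of entire functions are included as well.

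Let $E_\kappa(M,\delta)$ be the infimum of $\operatorname{err}_\kappa(R)$ on $F_M$ over all methods, linear or not. The *loss* of a design is
$$\mathcal R_\kappa(M,\delta)=\frac{\inf_{n\ge0}\operatorname{err}_\kappa(D_n)}{E_\kappa(M,\delta)} .$$

In this paper we determine how small the loss of a single design can be. We construct a design such that
$$\mathcal R_{1/2}(M,\delta)\le C\log\log(1/\delta)\quad\text{for all admissible } M \text{ and all } \delta, \tag{1.2}$$
with an absolute constant $C$. We then prove that every design satisfies, in both noise models,
$$\limsup_{\delta\to0}\frac{\mathcal R_\kappa(G^s,\delta)}{\log\log(1/\delta)}>0\quad\text{for almost every } s\in[1,2]. \tag{1.3}$$
For deterministic noise and nondecreasing $\varphi\ge1$, a design with $\mathcal R_0(M,\delta)\le C\varphi(\lceil L\rceil)$ for all admissible $M$ and all $\delta$ exists exactly when
$$\sum_{r\ge1}\frac1{r\varphi(r)}<\infty. \tag{1.4}$$

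The obstruction comes from the endpoints, where differentiation is one-sided. Conflicts between fast convergence and stability on an interval are known from the mapped polynomials of Kosloff and Tal-Ezer [8] and from the impossibility theorem of Platte, Trefethen and Kuijlaars [14]. The latter concerns equispaced samples. In (1.3) the whole noisy function is available, and the only restriction is the use of one basis.

Section 2 determines $E_\kappa(M,\delta)$. In Section 3 we construct the basis, and in Section 4 we prove (1.2) and its deterministic counterpart. Section 5 contains the proof of (1.3) and a lower bound for arbitrary diagonal filters. In the last section we prove the criterion (1.4) and relate it to Jackson and Bernstein inequalities.

The letters $c,C$ denote positive constants that may change from line to line. They are absolute in Section 2 and depend only on $\varphi$ in Sections 3 and 4, unless indicated otherwise.

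## 2 Best possible accuracy in $L_2$

Let $P_m$, $m\ge0$, be the orthonormal Legendre polynomials, and put $u_m=m+1/2$. We use $P_m(\pm1)=(\pm1)^m\sqrt{u_m}$ and the classical formula
$$P_m'=2\sum_{l<m,\ m-l\text{ odd}}\sqrt{u_lu_m}\,P_l. \tag{2.1}$$

**Lemma 2.1.** *Every polynomial $q$ of degree less than $n$ satisfies*
$$\|q^{(j)}\|\le \frac{n^{2j}}{(j-1)!}\|q\|,\qquad j\ge1.$$
*The polynomial $q_n=\sum_{m<n}\sqrt{u_m}P_m$ satisfies $\|q_n'\|\ge\frac14(n^2-1)\|q_n\|$.*

*Proof.* We have $\sum_{m<n}u_m=n^2/2$. When (2.1) is iterated, the $j-1$ intermediate indices are strictly ordered. Hence the matrix of the $j$-th derivative has nonnegative entries bounded by
$$2^j\sqrt{u_lu_m}\,\frac{(n^2/2)^{j-1}}{(j-1)!}.$$
The matrix $(\sqrt{u_lu_m})_{l,m<n}$ has norm $n^2/2$, which gives the first claim. For the second, $\|q_n\|^2=q_n(1)=n^2/2$ and $|q_n(-1)|=n/2$. Thus $\langle q_n',q_n\rangle=\frac14(n^2-1)\|q_n\|^2$. □

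For given $M,\delta,\kappa$ define
$$\omega_r=(M_r/\delta)^{1/(r+\kappa)}\ \ge1 .$$
Our upper bound uses local least-squares polynomials, the continuous form of the Savitzky–Golay method [15].

**Lemma 2.2.** *If $M_r<\infty$ and $\omega=\max\{r,\omega_r\}$, then*
$$E_\kappa(M,\delta)\le C\delta\,(r\omega+\omega^{1+\kappa}).$$

*Proof.* Let $1/h=\lceil 2\mathrm e\omega/r\rceil$. Consider the windows of length $2h$ centered at $-1+lh$, $1\le l\le 2/h-1$. On each window, project the data onto the polynomials of degree less than $r$ and differentiate. Use the result on the middle half of the window. For the first and last windows, use it also up to the endpoint of $[-1,1]$. This defines a linear method $R$. Almost every point belongs to at most two windows.

On the reference window $[-1,1]$, let $\Pi$ be the projection and let $q$ be the Taylor polynomial of $f$ at $0$ of degree $r-1$. Young's inequality and Lemma 2.1 give
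$$\|(f-\Pi f)'\|\le\|(f-q)'\|+r^2\|f-q\|\le \frac{2r^2}{r!}\|f^{(r)}\|.$$
After rescaling and summing over the windows we obtain, for $y\in F_M$,
$$\|y'-Ry\|\le C\frac{r^2}{h}\Big(\frac{\mathrm eh}{r}\Big)^r\delta\omega^{r+\kappa}\le C\delta\, r2^{-r}\omega^{1+\kappa}.$$

Lemma 2.1 also gives $\|R\|\le Cr^2/h\le Cr\omega$. For white noise, use $\|P_m'\|^2=u_m m(m+1)$ on the two extreme windows and $\int(1-x^2)P_m'(x)^2dx=m(m+1)$ on the others. This yields
$$\|R\|_{HS}^2\le C(r^4h^{-2}+r^3h^{-3})\le C(r^2\omega^2+\omega^3).\qquad\square$$

The next lemma selects an order at which this bound is sharp.

**Lemma 2.3.** *Let $r$ be the least positive integer with $\omega_r\le \mathrm e\max\{r,\mu_{r+1}\}$, and put $\omega=\max\{r,\omega_r\}$. Then $r\le\lceil L\rceil$, $M_r<\infty$, and*
$$E_\kappa(M,\delta)\ge c\delta\,(r\omega+\omega^{1+\kappa}).$$

*Proof.* Since $M_j\le\mu_{j+1}^{j+\kappa}$, we have $\omega_j\le \mathrm e\mu_{j+1}$ for $j\ge L$. Hence $r\le\lceil L\rceil$. For $1\le j<r$, minimality gives $\mu_{j+1}<\omega_j/\mathrm e$. In particular $M_r<\infty$. The identity $\omega_{j+1}^{j+1+\kappa}=\omega_j^{j+\kappa}\mu_{j+1}$ then implies
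$$\omega_j\ge \mathrm e^{1/(j+2)}\omega_{j+1}\ge\frac{j+3}{j+2}\,\omega_{j+1},\qquad 1\le j<r.$$
If $r\ge2$, we also have $\omega_{r-1}>\mathrm e(r-1)\ge r$, so $\omega_{r-1}\ge\omega$. Consequently $\omega_j\ge\omega(r+1)/(j+2)$ for $j<r$, and
$$\omega_j\ge\max\Big\{\frac{r\omega}{3j},\frac\omega{\mathrm e}\Big\}. \tag{2.2}$$
If $\omega>\mathrm er$, then $\omega=\omega_r\le \mathrm e\mu_{r+1}$. In this case $M_j\ge\delta\omega^{r+\kappa}(\omega/\mathrm e)^{j-r}$ for $j\ge r$, so (2.2) holds for all $j\ge1$.

We use two standard lower bounds. If $y\in F_M$ and $\|y\|\le\delta$, then the zero observation is compatible with both $y$ and $-y$, whence $E_0\ge\|y'\|$. For white noise, let $y_1,\dots,y_n$ be orthogonal functions with orthogonal derivatives and $\|y_k\|\le\delta$. If all sums $\sum\pm y_k$ belong to $F_M$, then
$$E_{1/2}^2\ge c\sum_k\|y_k'\|^2. \tag{2.3}$$
Indeed, under the uniform prior the signs are observed independently in Gaussian noise, each with signal-to-noise ratio at most one. Their expected posterior variances are therefore bounded below by an absolute constant.

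If $r\omega<80$, the function $\delta P_1/\sqrt3$ gives $E_\kappa\ge c\delta r\omega$. Otherwise let $n=\lfloor\sqrt{r\omega/20}\rfloor\ge2$ and $y=\delta q_n/\|q_n\|$. By Lemma 2.1,
$$\|y'\|\ge c\delta r\omega,\qquad \|y^{(j)}\|\le\delta\Big(\frac{2\mathrm en^2}{j}\Big)^j\le\delta\Big(\frac{r\omega}{3j}\Big)^j.$$
The last expression is at most $M_j$ whenever (2.2) holds. In the remaining case, $\omega\le \mathrm er$ and $j\ge r$, we have $n\le r$ and $y^{(j)}=0$. Thus $y\in F_M$, and $E_\kappa\ge c\delta r\omega$ in both models.

It remains to show that $E_{1/2}\ge c\delta\omega^{3/2}$. This follows from the preceding bound unless $\omega>\max\{\mathrm er,\mathrm e\pi\}$. In that case put $n=\lfloor\omega/(\mathrm e\pi)\rfloor$ and $y_k(x)=\delta\sin\pi kx$, $1\le k\le n$. By (2.2), the $j$-th derivative of any signed sum has norm at most $\delta(\omega/\mathrm e)^{j+1/2}\le M_j$. Now apply (2.3). □

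The two lemmas give the result of this section.

**Theorem 2.4.** *For every admissible $M$ and both noise models, with absolute constants,*
$$E_\kappa(M,\delta)\asymp\delta\,\min_{r\ge1}\big\{r^2+r\omega_r+\omega_r^{1+\kappa}\big\}.$$

For $\kappa=0$ this is in substance an $L_2$ version of the Cartan–Gorny inequalities [4, 11].

**Corollary 2.5.** *For $s\ge1$, with constants uniform on bounded sets of $s$,*
$$E_0(G^s,\delta)\asymp\delta L^{s+1},\qquad E_{1/2}(G^s,\delta)\asymp\delta\,(L^{s+1}+L^{3s/2}).$$

*Proof.* Here $\omega_r\asymp r^s\mathrm e^{L/(r+\kappa)}$. For the upper bounds take $r=\lceil L\rceil$. For the lower bounds use $r^a\mathrm e^{L/(2r)}\ge c_aL^a$ with $a=s$ and $a=s+1$. □

Thus the effect observed in [9], that white noise costs no more than deterministic noise, occurs on $G^s$ exactly for $1\le s\le2$.

## 3 Legendre packets

We apply a local cosine transform, in the sense of Malvar [10] and Coifman and Meyer [3], to the sequence of Fourier–Legendre coefficients. Related systems are the orthogonal polynomial bases of Skopina [16] and the polynomial frames of Ivanov, Petrushev and Xu [6]. The latter already use cut-off functions with nearly analytic derivative bounds. We need estimates that are uniform in the order of smoothness, and an enumeration that differs from the enumeration by degree.

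Fix a nondecreasing $\varphi:\mathbb N\to[1,\infty)$ satisfying (1.4), for instance $\varphi(r)=\log^2(\mathrm er)$. Replacing $\varphi(r)$ by $\min\{\varphi(r),r\}$ preserves (1.4) and strengthens the bounds below. We therefore assume $\varphi(r)\le r$, and we set $\varphi(0)=1$.

Let $N$ run through $1,2,4,\dots$, and put
$$\lambda_N(j)=\min\{\varphi(j),\log(\mathrm eN)\},\qquad a_j=\frac{c_0}{j\lambda_N(j-1)},\quad 1\le j\le N+2 .$$
By (1.4) we can choose $c_0\in(0,1]$, independent of $N$, such that $\sum_ja_j\le1$. Let $\vartheta_N$ be the distribution function of a sum of independent variables, uniform on $[-a_j,a_j]$. This is the usual construction by repeated convolution [5, Section 1.3].

The function $\vartheta_N$ is of class $C^{N+1}$, vanishes on $(-\infty,-1]$ and satisfies $\vartheta_N(x)+\vartheta_N(-x)=1$. Each differentiation turns one averaging into a difference quotient, so
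$$|\vartheta_N^{(j)}|\le(a_1\cdots a_j)^{-1}\le j!\,(\lambda_N(r)/c_0)^j,\qquad 1\le j\le r+1,\quad 1\le r\le N.$$

Put $\beta_N=\sin(\pi\vartheta_N/2)$, so that $\beta_N(x)^2+\beta_N(-x)^2=1$. The Taylor polynomial of $\vartheta_N$ of degree $r+1$ at a point $x$ differs from $\vartheta_N(x)$ by at most one on the complex disc of radius $c_0/(2\lambda_N(r))$ about $x$. Composing it with the sine and applying Cauchy's estimate gives $|\beta_N^{(j)}|\le(Cr\lambda_N(r))^j$ for $j\le r+1$. Hence the window
$$b_N(x)=\beta_N\Big(\frac{4(x-N+1/2)}N\Big)\,\beta_{2N}\Big(\frac{2(2N-1/2-x)}N\Big)$$
satisfies
$$|b_N^{(j)}|\le\Big(\frac{Cr\lambda_{2N}(r)}N\Big)^j,\qquad 0\le j\le r+1,\quad 1\le r\le N. \tag{3.1}$$
In particular, $|b_N'|\le C/N$.

**Definition 3.1.** The *Legendre packets* are $P_0$, $P_1$ and the polynomials
$$\psi_{p,N,k}=\sqrt{\frac2N}\,\sum_{i\ge0}b_N(i)\cos\frac{\pi(k-1/2)(i-N+1/2)}{N}\;P_{2i+p},$$
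where $p\in\{0,1\}$, $N\in\{1,2,4,\dots\}$ and $1\le k\le N$. The *frequency* of $\psi_{p,N,k}$ is $\nu=N^2/k$. To $P_0$ and $P_1$ we assign $N=0$ and $\nu=1$.

**Lemma 3.2.** *The packets form an orthonormal basis of $L_2$. For $t\ge1$, the number of packets with $\nu\le t$ lies between $t/4$ and $6t$.*

*Proof.* Fix $p$. The normalized cosines restricted to $N\le i<2N$ form the orthonormal discrete cosine basis of type IV on this block. They are even about $N-1/2$ and odd about $2N-1/2$.

For each junction $a=N-1/2$ and each half-integer $d\in(0,N/4)$, rotate the pair of coordinate vectors $\epsilon_{a\pm d}$ by
$$\epsilon_{a\pm d}\mapsto\beta_N(4d/N)\,\epsilon_{a\pm d}\pm\beta_N(-4d/N)\,\epsilon_{a\mp d}.$$
These pairs are disjoint, so the rotations define an orthogonal operator on $\ell_2(\mathbb N_0)$. It fixes $\epsilon_0$ and maps the block cosines to the coefficient sequences of the packets. This proves the first claim.

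Since $\nu\ge N$, the count is at most $2+2\sum_{N\le t}N\le6t$. For $t\ge2$, the block with $t/4<N\le t/2$ contains at least $N$ packets with $k\ge N/2$, and these have $\nu\le t$. For $t<2$ it suffices to count $P_0$ and $P_1$. □

For fixed $p$ and $N$ it is convenient to use the variable $u=2i+p+1/2$. A combination $v=\sum_kc_k\psi_{p,N,k}$ then takes the form
$$v=\sum_{m\equiv p\ (2)}b(u_m)\tau(u_m)P_m,\qquad \tau(u)=\sqrt{\frac2N}\sum_kc_k\cos\big(\theta_k(u-u_*)\big). \tag{3.2}$$
Here $\theta_k=\pi(k-1/2)/(2N)$, $u_*=2N+p-1/2$, and $b$ is the window in the new variable. It obeys (3.1), and
$$\operatorname{supp}b\subset[3N/2-1/2,\ 5N+1/2]\subset[N,6N].$$
The $\theta_k$ are distinct multiples of $2\pi/(8N)$ in $(0,\pi/2)$. Thus the cosines in (3.2) are orthogonal with squared norm $4N$, both on any interval of length $8N$ and on any $8N$ consecutive half-integers. The same holds for the corresponding sines.

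We first prove an inequality of Bernstein type.

**Lemma 3.3.** *If $t\ge1$ and $v$ is a combination of packets with $\nu\le t$, then $\|v'\|\le Ct\|v\|$.*

*Proof.* We may discard $P_0,P_1$ and treat each $p$ separately. Write $v=\sum_Nv_N$ with $v_N$ of the form (3.2). Then $\tau(u)=\sigma(u+1)-\sigma(u-1)$, where
$$\sigma(u)=\sqrt{\frac2N}\sum_k c_k\frac{\sin(\theta_k(u-u_*))}{2\sin\theta_k}.$$
For the indices that occur, $2\sin\theta_k\ge k/N\ge N/t$. The $\ell_2$ norm of $\sigma$ over $8N$ consecutive half-integers is therefore at most $3(t/N)\|v_N\|$.

Put $h(u)=\sqrt u\,b(u)$, so that $|h|\le C\sqrt N$ and $|h'|\le C/\sqrt N$. By (2.1) and summation by parts, for $l\not\equiv p\pmod 2$,
$$\langle v_N',P_l\rangle=-2\sqrt{u_l}\,h(u_l+1)\sigma(u_l)+2\sqrt{u_l}\sum_{u=u_l+1,\,u_l+3,\dots}\big(h(u)-h(u+2)\big)\sigma(u+1).$$
The other coefficients vanish. Denote the two terms by $X_N(l)$ and $Y_N(l)$.

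The sequence $X_N$ is supported where $N-1\le u_l\le6N$, and its $\ell_2$ norm is at most $Ct\|v_N\|$. These supports have bounded overlap, so $\|\sum_NX_N\|_{\ell_2}\le Ct\|v\|$.

The sequence $Y_N$ vanishes for $u_l>6N$. The Cauchy–Schwarz inequality gives $|Y_N(l)|\le C\sqrt{u_l}\,(t/N)\|v_N\|$. Hence, for $N\le N'$,
$$|\langle Y_N,Y_{N'}\rangle_{\ell_2}|\le Ct^2\frac N{N'}\|v_N\|\,\|v_{N'}\|.$$
Summation over dyadic $N,N'$ gives $\|\sum_NY_N\|_{\ell_2}\le Ct\|v\|$. □

Next comes an inequality of Jackson type. It is essential that its constant does not depend on $r$. For $t\ge16$ put
$$\lambda(r,t)=\min\{\varphi(r),\log t\}.$$

**Lemma 3.4.** *Let $r\ge1$, $t\ge16r^2$, $w\ge1$ and $y\in H^r$. Then*
$$\Big(\sum_{N^2>t,\ \nu>w}\langle y,\psi_{p,N,k}\rangle^2\Big)^{1/2}\le\Big[C\Big(\frac1w+\frac{r\lambda(r,t)}t\Big)\Big]^r\|y^{(r)}\|.$$

*Proof.* Let $Jg(x)=\int_{-1}^xg$. For $m\ge1$ we have the classical identity
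$$J(\sqrt{u_m}P_m)=\frac12\Big(\frac{P_{m+1}}{\sqrt{u_{m+1}}}-\frac{P_{m-1}}{\sqrt{u_{m-1}}}\Big).$$
Consequently, if a polynomial of mean zero is written as $g=\sum_{m\equiv p}\sqrt{u_m}A(u_m)P_m$, then $Jg$ has the same form with the opposite parity and with $A$ replaced by
$$WA(u)=\frac{A(u-1)-A(u+1)}{2u}=-\frac1{2u}\int_{-1}^1A'(u+z)\,dz. \tag{3.3}$$

Fix $p$ and $N$ with $N^2>t$, so that $r\le N/4$. Let $g$ be a combination of the packets $\psi_{p,N,k}$ with $k\le K:=\min\{N,N^2/w\}$. By (3.2) we may take $A=u^{-1/2}b\tau$. On a period of $\tau$, the $L_2$ norm of $\tau^{(j)}$ is at most $3(\pi K/(2N))^j\|g\|$. On the support of $b$ we have $|(u^{-1/2})^{(j)}|\le j!N^{-j-1/2}$. Leibniz' rule and (3.1) now give
$$\|A^{(j)}\|_{L_2(\mathbb R)}\le3N^{-1/2}Q^j\|g\|,\quad 0\le j\le r+1,\qquad Q=\frac{C(K+r\lambda_{2N}(r))}N .$$
We take $C\ge2$ here, so that $NQ\ge2r$.

For $0\le i\le r$ the function $W^iA$ is supported in $[N,6N]$. We claim that
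$$\|(W^iA)^{(j)}\|_{L_2(\mathbb R)}\le3N^{-1/2}(2/N)^iQ^{i+j}\|g\|,\qquad i\le r,\quad i+j\le r+1. \tag{3.4}$$
The case $i=0$ has just been proved. By (3.3),
$$\|(W^{i+1}A)^{(j)}\|_{L_2(\mathbb R)}\le\sum_{l=0}^j\binom jl\frac{l!}{N^{l+1}}\|(W^iA)^{(j-l+1)}\|_{L_2(\mathbb R)}.$$
In the induction step $j\le r$, so $\binom jl l!\le r^l$. Since $\sum_l(r/(NQ))^l\le2$, the claim follows.

For $f\in H^1(\mathbb R)$, the sum of $|f|^2$ over a lattice of spacing two is at most $2\int(|f|^2+|f'|^2)$. Apply this to $W^rA$, using (3.4) with $j=0,1$. As $Q\le Cr$, we obtain
$$\|J^rg\|\le C(1+Q)\Big(\frac{2Q}N\Big)^r\|g\|\le\Big[C\Big(\frac1w+\frac{r\lambda(r,t)}t\Big)\Big]^r\|g\|. \tag{3.5}$$
Here we used $K/N^2\le1/w$ and $\lambda_{2N}(r)/N^2\le C\lambda(r,t)/t$.

The polynomial $J^rg$ involves only those $P_m$ with $u_m\in[N,6N]$. These ranges have bounded overlap. Thus (3.5) holds, with a larger $C$, for every finite combination $g$ of packets with $N^2>t$ and $\nu>w$. The functions $Jg,\dots,J^rg$ vanish at $\pm1$, so
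$$\langle y,g\rangle=(-1)^r\langle y^{(r)},J^rg\rangle.$$
Taking the supremum over such $g$ with $\|g\|=1$ completes the proof. □

## 4 Error bounds for the packet design

For the noise model $\kappa$, we enumerate the packets in increasing order of
$$\min\{N^2,\nu^{1+\kappa}\}, \tag{4.1}$$
with ties broken arbitrarily. The two models thus use the same functions in different orders. Neither order depends on $M$ or $\delta$.

For $t\ge1$, let $S_t$ be the orthogonal projection onto the span of the packets for which (4.1) is at most $t$. These packets form a finite initial segment of the design, so $y_\delta\mapsto(S_ty_\delta)'$ is a method of the form (1.1). We estimate its noise propagation error and its approximation error separately. Put $w=t^{1/(1+\kappa)}$.

**Lemma 4.1.** *The operator $f\mapsto(S_tf)'$ has norm at most $Ct$. For $\kappa=1/2$ its Hilbert–Schmidt norm is also at most $Ct$.*

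*Proof.* All retained packets have $\nu\le t$, so Lemma 3.3 gives the first claim. It also gives $\|\psi'\|\le C\nu$ for each packet. By Lemma 3.2, the squared Hilbert–Schmidt norm is at most
$$C\sum_{N^2\le t}\sum_{k=1}^N\frac{N^4}{k^2}+C\sum_{\nu\le w}\nu^2\le C(t^2+w^3).$$
For $\kappa=1/2$ we have $w^3=t^2$. □

**Lemma 4.2.** *If $r\ge2$, $t\ge16r^2$ and $y\in H^r$, then*
$$\|(y-S_ty)'\|\le\Big[w\Big(\frac{C_1}w\Big)^r+t\Big(\frac{C_1r\lambda(r,t)}t\Big)^r\Big]\|y^{(r)}\|,$$
*where $C_1$ depends only on $\varphi$.*

*Proof.* Put $w_i=2^iw$ and $t_i=\max\{t,w_i\}$, $i\ge0$. Split the omitted packets into the groups $w_i<\nu\le2w_i$. In the $i$-th group $N^2>t_i$, because $N^2\ge\nu$. Lemmas 3.3 and 3.4 give
$$\|(y-S_ty)'\|\le C^r\sum_{i\ge0}w_i\Big[w_i^{-r}+\Big(\frac{r\lambda(r,t_i)}{t_i}\Big)^r\Big]\|y^{(r)}\|.$$
We have $\sum_iw_i^{1-r}\le2w^{1-r}$ and $\sum_{w_i\le t}w_i\le2t$. For $x_i=w_i/t>1$,
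$$\frac{\lambda(r,t_i)}{t_i}\le\frac{\lambda(r,t)}t\cdot\frac{1+\log x_i}{x_i}.$$
The last factor is at most one, and $\sum_{x_i>1}(1+\log x_i)^2/x_i\le C$. Since $r\ge2$, the series converges and has the stated bound. □

We can now prove the main upper bound.

**Theorem 4.3.** *Let $\varphi\ge1$ be nondecreasing and satisfy (1.4). The packet design, enumerated by (4.1), has the following properties.*

(i) *For all admissible $M$ and all $\delta\le1/16$,*
$$\mathcal R_{1/2}(M,\delta)\le C\log\log(1/\delta),\qquad \mathcal R_0(M,\delta)\le C\varphi(\lceil\log(1/\delta)\rceil),$$
*where $C$ depends only on $\varphi$.*

(ii) *For each $s\ge1$, $\mathcal R_0(G^s,\delta)=O(\log\log(1/\delta))$.*

(iii) *In both models the loss is bounded on each Sobolev class and on $G^1$. Under white noise it is also bounded on each $G^s$ with $s>2$.*

*Proof.* Let $r$ be any order with $M_r<\infty$. Put $\omega=\max\{r,\omega_r\}$ and $\lambda_*=\min\{\varphi(r),\log(\mathrm er\omega)\}$. We first show that
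$$\inf_n\operatorname{err}_\kappa(D_n)\le C\delta\,(\omega^{1+\kappa}+r\omega\lambda_*). \tag{4.2}$$
For $r=1$ take $n=0$. The error is then at most $M_1\le\delta\omega^{1+\kappa}$.

For $r\ge2$ take $t=C_2(\omega^{1+\kappa}+r\omega\lambda_*)$ with $C_2\ge16$. Then $\lambda(r,t)\le(2+\log(2C_2))\lambda_*$. If $C_2$ is large enough, it follows that
$$t\ge16r^2,\qquad w\ge C_1\omega,\qquad t\ge2C_1r\omega\lambda(r,t).$$
By Lemma 4.2 and $M_r\le\delta\omega^{r+\kappa}$, the approximation error is at most
$$\delta\omega^\kappa\big[C_1\omega+C_1r\omega\lambda(r,t)2^{1-r}\big]\le C\delta\omega^{1+\kappa},$$
where we used $\lambda(r,t)\le r$. By Lemma 4.1, the noise contributes at most $C\delta t$. This proves (4.2).

For (i), choose $r$ as in Lemma 2.3. Comparing (4.2) with that lemma gives $\mathcal R_\kappa\le C\varphi(r)\le C\varphi(\lceil L\rceil)$. For white noise we distinguish two cases. If $\omega\ge r^4$, then $r\omega\lambda_*\le r^2\omega\le\omega^{3/2}$, and the loss is bounded. If $\omega<r^4$, then $\lambda_*\le1+5\log r\le C\log L$. This proves (i). On a Sobolev class of order $r_0$ the selected $r$ is at most $r_0$, so the loss is at most $C\varphi(r_0)$.

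On $G^s$ take $r=\lceil L\rceil$. Then $\omega\asymp L^s$, and (4.2) is of order $\delta(L^{s(1+\kappa)}+L^{s+1}\log L)$ at most. Corollary 2.5 gives (ii) and the assertion for $s>2$.

It remains to treat $G^1$. Every packet omitted by $S_t$ is orthogonal to the space $\mathcal P_{\sqrt t}$ of polynomials of degree at most $\sqrt t$. Applying Lemma 3.3 to the differences $(S_{2^{i+1}t}-S_{2^it})y$ therefore gives
$$\|(y-S_ty)'\|\le C\sum_{i\ge0}2^it\,\operatorname{dist}\big(y,\mathcal P_{\sqrt{2^it}}\big). \tag{4.3}$$
For $y\in G^1$, the function $y-y(0)$ extends holomorphically, with a uniform bound, to a fixed neighborhood of $[-1,1]$. Hence $\operatorname{dist}(y,\mathcal P_n)\le C\mathrm e^{-cn}$ by Bernstein's theorem on polynomial approximation. With $t$ a large multiple of $L^2$, the total error is $O(\delta L^2)$. This is optimal by Corollary 2.5. □

**Remark 4.4.** The packet design keeps the $L_2$ guarantees proved in [9] for the Legendre design. If $\sum_k k^{2\mu}\langle y,P_k\rangle^2\le1$ with $\mu>2$, then (4.3) and Lemma 4.1 with $t=\delta^{-2/\mu}$ give the error $O(\delta^{(\mu-2)/\mu})$ in both models. For exponentially decaying coefficients they give $O(\delta L^2)$.

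## 5 Lower bounds for an arbitrary design

Let $B_\omega$ be the set of restrictions to $[-1,1]$ of the functions $f$ with $\|f\|_{L_2(\mathbb R)}\le1$ and Fourier transform supported in $[-\omega,\omega]$. Such functions satisfy $\|f^{(r)}\|\le\omega^r$. For a subspace $V\subset L_2$ put
$$\rho_V(\omega)=\sup_{f\in B_\omega}\operatorname{dist}(f,V).$$
This number does not change if $V$ and $B_\omega$ are complexified.

The following lemma bounds the total accuracy that a space with a given Bernstein constant can achieve over different bands. Its proof uses the logarithmic integral [7], in the way that underlies Bode's sensitivity integral for causal filters [1].

**Lemma 5.1.** *Let $t\ge1$, and let $V\subset H^1$ be a subspace on which $\|v'\|\le t\|v\|$. Let $\Omega\subset(0,t]$ be a finite set in which any two elements differ by a factor of at least two. Then*
$$\sum_{\omega\in\Omega}\omega\,\log\frac{\sqrt{\omega/t}}{11\,\rho_V(\omega)}\le403\,t. \tag{5.1}$$

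*Proof.* The space $V$ is finite-dimensional, since $H^1$ embeds compactly in $L_2$. For $v\in V$,
$$\|v\|_\infty^2\le\tfrac12\|v\|^2+2\|v\|\|v'\|\le3t\|v\|^2.$$
Put $a=16t$ and $h(x)=\sqrt a\,\mathrm e^{-a(x+1)}$. Then $0.49\le\|h\|^2\le1/2$ and $\|h\|_{L_1}\le a^{-1/2}$. The projection of $h$ onto $V$ thus has squared norm at most $3/16$. Let $g$ be the component of $h$ orthogonal to $V$. We have $\|g\|^2\le1/2$ and $\langle g,h\rangle\ge1/4$.

The entire function
$$G(z)=\sqrt a\int_{-1}^1g(x)\mathrm e^{-z(x+1)}dx$$
is bounded for $\operatorname{Re}z\ge0$. Moreover $G(a)\ge1/4$, and Plancherel's theorem gives $\int_{\mathbb R}|G(\mathrm i\eta)|^2d\eta\le\pi a$. By the Poisson–Jensen inequality for bounded analytic functions in a half-plane,
$$-\log4\le\int_{\mathbb R}\log|G(\mathrm i\eta)|\,\frac{a\,d\eta}{\pi(a^2+\eta^2)}.$$
Since $\log_+x\le x^2/2$, the positive part of the integrand contributes at most $1/2$. The negative part therefore has integral at most $2$. Writing $\log_-x=\max\{0,-\log x\}$, we get
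$$\int_0^a\log_-|G(\mathrm i\eta)|\,d\eta\le4\pi a=64\pi t. \tag{5.2}$$

Now test $g\perp V$ against $f(x)=\int_{-\omega}^{\omega}\chi(\eta)\mathrm e^{-\mathrm i\eta(x+1)}d\eta$, whose $L_2(\mathbb R)$ norm is $\sqrt{2\pi}\|\chi\|_{L_2(-\omega,\omega)}$. Taking the supremum over $\chi$ gives
$$\int_{-\omega}^\omega|G(\mathrm i\eta)|^2d\eta\le\pi a\,\rho_V(\omega)^2.$$
The mean of $|G(\mathrm i\eta)|^2$ over $(\omega/2,\omega]$ is thus at most $32\pi t\rho_V(\omega)^2/\omega$. By concavity of the logarithm,
$$\int_{\omega/2}^{\omega}\log_-|G(\mathrm i\eta)|\,d\eta\ge\frac\omega2\log\frac{\sqrt{\omega/t}}{11\,\rho_V(\omega)}.$$
The intervals $(\omega/2,\omega]$, $\omega\in\Omega$, are disjoint subsets of $(0,a]$. Summing and using (5.2) proves (5.1). □

We apply this lemma to a wider family of methods than (1.1). A *filter* in a design $\{e_k\}$ is an operator
$$Tf=\sum_k\gamma_k\langle f,e_k\rangle e_k,$$
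with a bounded real sequence $(\gamma_k)$, that maps $L_2$ into $H^1$. It defines the method $y_\delta\mapsto(Ty_\delta)'$. Let $\mathcal R^{\rm fil}_\kappa(M,\delta)$ be the infimum of the errors of these methods on $F_M$, divided by $E_\kappa(M,\delta)$. We identify $\mathbb R$ with the constant functions.

**Lemma 5.2.** *Suppose that a filter $T$ has error at most $\delta t$ on $F_M$ in either noise model. Let $V$ be the closed span of the $e_k$ with $|\gamma_k-1|\le1/2$. Then either $1\in V$ or $1\perp V$, and*
$$\|v'\|\le2t\|v\|\quad(v\in V),\qquad \operatorname{dist}(y,V+\mathbb R)\le2\delta t\quad(y\in F_M).$$

*Proof.* In both models the assumption implies $\|(Tf)'\|\le t\|f\|$ for $f\in L_2$ and $\|(y-Ty)'\|\le\delta t$ for $y\in F_M$. Every $v\in V$ equals $Tf$ for some $f$ with $\|f\|\le2\|v\|$. This gives the first inequality.

The class $F_M$ contains all constants, so $(T1)'=0$. Thus $1$ is an eigenvector of the self-adjoint operator $T$. Since $V$ is a spectral subspace of $T$, either $1\in V$ or $1\perp V$.

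If $y\in F_M$ has mean zero, then so does $y-Ty$. Poincaré's inequality gives
$$\operatorname{dist}(y,V)\le2\|y-Ty\|\le2\|(y-Ty)'\|\le2\delta t.$$
For a general $y\in F_M$, subtract its mean. □

**Theorem 5.3.** *Let $\{e_k\}$ be any design. For almost every $s\ge1$ in the deterministic model, and for almost every $s\in[1,2]$ in the white noise model,*
$$\limsup_{\delta\to0}\frac{\mathcal R_\kappa(G^s,\delta)}{\log\log(1/\delta)}>0,\qquad
\limsup_{\delta\to0}\frac{\mathcal R^{\rm fil}_\kappa(G^s,\delta)}{\sqrt{\log\log(1/\delta)}}>0.$$

*Proof.* Put $\alpha=1$ for truncations and $\alpha=1/2$ for filters. Suppose that the loss is $o((\log L)^\alpha)$ for all $s$ in a set $A\subset[1,\bar s]$ of positive outer measure, where $\bar s=2$ if $\kappa=1/2$. The constants below depend only on $\bar s$ and on this outer measure.

Fix $\varepsilon\in(0,1)$. Lebesgue outer measure is continuous along increasing unions. Hence there are $L_0$ and a set $A'\subset A$, of at least half the outer measure of $A$, on which the loss is less than $\varepsilon(\log L)^\alpha$ for all $L\ge L_0$.

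Let $\Lambda$ be large. For $s\in A'$ define
$$L_s=\Lambda^{1/(s+1)},\qquad \delta_s=\mathrm e^{-L_s},\qquad \omega(s)=c_1L_s^s=\frac{c_1\Lambda}{L_s},\qquad c_1=(2\bar s)^{-\bar s}.$$
By Corollary 2.5, $E_\kappa(G^s,\delta_s)\le C\delta_s\Lambda$. Some truncation, or some filter, therefore has error at most $\delta_st$ on $G^s$, where
$$t=C\varepsilon\Lambda(\log\Lambda)^\alpha$$
is the same for all $s\in A'$. Let $V_s$ be the space given by Lemma 5.2.

The image of $A'$ under $s\mapsto\log_2L_s$ has outer measure at least $c\log\Lambda$. A maximal $1$-separated subset of this image yields points $s_1,\dots,s_m\in A'$ with
$$c\log\Lambda\le m\le C\log\Lambda,$$
whose frequencies $\omega(s_i)$ differ pairwise by a factor of at least two.

Put $V=V_{s_1}+\dots+V_{s_m}+\mathbb R$. For truncations the spaces $V_{s_i}$ are nested, so their sum has Bernstein constant at most $2t$. For filters they are spanned by subsets of one orthonormal basis. An element of their sum then splits into $m$ orthogonal pieces, one in each space, and the constant is at most $2t\sqrt m$. Adding $\mathbb R$ changes neither bound, because $1$ belongs to the sum or is orthogonal to it. In both cases,
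$$\|v'\|\le t'\|v\|\quad(v\in V),\qquad t'=C\varepsilon\Lambda\log\Lambda.$$
For large $\Lambda$ we have $t'\ge\Lambda\ge\omega(s_i)$.

The inequality $\omega^r\le(r!)^s\exp(s\omega^{1/s})$ and the choice of $c_1$ show that $\mathrm e^{-L_s/2}B_{\omega(s)}\subset G^s$. Lemma 5.2 now gives $\rho_V(\omega(s_i))\le2t\,\mathrm e^{-L_{s_i}/2}$. Since $L_{s_i}\ge\Lambda^{1/(\bar s+1)}$, for large $\Lambda$ we obtain
$$\log\frac{\sqrt{\omega(s_i)/t'}}{11\,\rho_V(\omega(s_i))}\ge\frac{L_{s_i}}2-C\log\Lambda\ge\frac{L_{s_i}}4 .$$
Each of the $m$ terms in (5.1), applied with $t'$, is thus at least $c_1\Lambda/4$. It follows that
$$c\Lambda\log\Lambda\le C\varepsilon\Lambda\log\Lambda,$$
which is false for small $\varepsilon$. □

**Remark 5.4.** If only filters with $1\ge\gamma_1\ge\gamma_2\ge\dots\ge0$ are admitted, the spaces $V_s$ are nested. The proof then gives the full factor $\log\log(1/\delta)$. This covers Tikhonov smoothing with any nondecreasing weight sequence in a fixed design, even when the weights are adapted to the class. For unrestricted filters we do not know whether the square root is sharp.

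## 6 The relation to quasi-analyticity

Condition (1.4) is the Denjoy–Carleman condition for non-quasi-analyticity of the sequence $(r\varphi(r))^r$. In Section 3 it served to construct the windows. We now show that no other construction can avoid it.

**Theorem 6.1.** *Let $\varphi:\mathbb N\to[1,\infty)$ be nondecreasing. The following are equivalent.*

(a) $\sum_r1/(r\varphi(r))<\infty$.

(b) *There are a design and a constant $C$ such that the spaces $V_n=\operatorname{span}\{e_1,\dots,e_n\}$ satisfy $\|v'\|\le Cn\|v\|$ for $v\in V_n$, and*
$$\operatorname{dist}(y,V_n)\le\Big(\frac{Cr\varphi(r)}n\Big)^r\|y^{(r)}\|\qquad\text{for all } r\ge1,\ n\ge Cr^2,\ y\in H^r.$$

(c) *There are a design and a constant $C$ such that $\mathcal R_0(M,\delta)\le C\varphi(\lceil\log(1/\delta)\rceil)$ for all admissible $M$ and all $\delta\le1/16$.*

*Proof.* Assume (a), and take the packet design for $\kappa=0$, which is ordered by frequency. By Lemma 3.2, $V_n$ is spanned by packets with $\nu\le4n$, and for $n\ge6$ it contains all packets with $\nu\le n/6$. Lemmas 3.3 and 3.4, the latter with $t=w=n/6$, give (b). Theorem 4.3 gives (c).

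For the converses, let $I$ be any finite set of powers of two $r\ge r_1$ with $\varphi(r)\le r$. Here $r_1\ge4$ is a sufficiently large constant, independent of $I$. We shall find $t\ge1$ and a subspace $V$ such that
$$\|v'\|\le C_0t\|v\|\quad(v\in V),\qquad \rho_V\Big(\frac t{r\varphi(r)}\Big)\le C_0r^2\mathrm e^{-r}\quad(r\in I), \tag{6.1}$$
where $C_0\ge1$ depends only on the constant in (b) or (c).

Under (b), take $n$ large, $V=V_n$ and $t=n/(\mathrm eC)$. Then (6.1) follows from $\|f^{(r)}\|\le\omega^r$ for $f\in B_\omega$.

Under (c), take $t\ge\max_{r\in I}r^3$. For $r\in I$ put
$$\omega=\frac t{r\varphi(r)}\ge r,\qquad M_j=\omega^j,\qquad \delta=\mathrm e^{-r}.$$
Lemma 2.2 gives $E_0(M,\delta)\le C\delta r\omega$. Hence some truncation has error at most $C_3\delta t$ on $F_M$. Let $S$ be the corresponding orthogonal projection and $U_r$ its range. As in Lemma 5.2, either $1\in U_r$ or $1\perp U_r$, and
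$$\|v'\|\le C_3t\|v\|\quad(v\in U_r),\qquad \|(y-Sy)'\|\le C_3\omega r^2\mathrm e^{-r}\quad(y\in F_M). \tag{6.2}$$

Let $\zeta$ be the infimum of $\|h'\|$ over the unit vectors $h\in H^1$ orthogonal to $U_r+\mathbb R$. By Poincaré's inequality, $\zeta>0$. We claim that $\zeta\ge\omega/2$.

Suppose not, and choose such an $h$ with $\|h'\|<\min\{2\zeta,\omega/2\}$. Expand $h$ in the functions $\cos(\pi k(x+1)/2)$, $k\ge1$, and let $f$ be the part with $\pi k/2\le\omega$. Then
$$\|h-f\|\le\|h'\|/\omega\le1/2,\qquad \|f^{(j)}\|\le\omega^{j-1}\|h'\|\quad(j\ge1).$$
Thus $\omega f/\|h'\|\in F_M$. The function $h_1=f-Sf$ is orthogonal to $U_r+\mathbb R$, and
$$\|h_1\|\ge\langle h_1,h\rangle=\langle f,h\rangle\ge1/2.$$
By (6.2), $\|h_1'\|\le2\zeta C_3r^2\mathrm e^{-r}$. Therefore $\zeta\le4\zeta C_3r^2\mathrm e^{-r}$, which is impossible for $r\ge r_1$. This proves the claim.

For $y\in F_M$ of mean zero, $y-Sy$ is orthogonal to $U_r+\mathbb R$. The claim and (6.2) give $\|y-Sy\|\le2C_3r^2\mathrm e^{-r}$. Since $B_\omega\subset F_M$ and the spaces $U_r$ are nested, (6.1) holds for $V=\sum_{r\in I}U_r+\mathbb R$.

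In either case, apply Lemma 5.1 with $C_0t$ in place of $t$. The frequencies $t/(r\varphi(r))$, $r\in I$, differ by factors of at least two, so
$$\sum_{r\in I}\frac{r-\log(11C_0^{3/2}r^3)}{r\varphi(r)}\le403\,C_0.$$
If $r_1$ is large enough, this gives $\sum_{r\in I}1/\varphi(r)\le806\,C_0$ for every $I$. The powers of two with $\varphi(r)>r$ contribute a convergent series in any case. Hence $\sum_i1/\varphi(2^i)<\infty$, and (a) follows by Cauchy's condensation test. □

**Remark 6.2.** For periodic functions, trigonometric polynomials combine a Bernstein constant of order $n$ with the Jackson bound $(C/n)^r$ for all $r$. On an interval, Theorem 6.1 allows the bound $(Cr\log^{1+\varepsilon}(\mathrm er)/n)^r$ for every $\varepsilon>0$ and excludes it for $\varepsilon=0$. The proof that (b) implies (a) uses neither the dimension nor the nestedness of the spaces $V_n$. The restriction therefore applies to any sequence of trial spaces on which differentiation has norm $O(n)$.

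**Remark 6.3.** Local least-squares polynomials escape Theorem 5.3. By Lemmas 2.2 and 2.3, they lose only an absolute constant on every admissible class, provided that both the degree and the window are tuned. In this sense the continuous Savitzky–Golay method is more flexible than truncation, or diagonal filtering, in any one orthonormal basis.
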